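# The Message Complexity of One-Round Degree Reduction and Multiplication for Lagrange Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*— Double Lagrange Coding (DLC) lowers the degree of a Lagrange coded computation in one online round. Its cost is linear in the number of users $N$ if a broadcast is counted once. We show that, on a point-to-point network, no offline phase or nonlinear processing achieves the same at linear privacy thresholds. Consider $K$ packed secrets, $T\ge1$ colluding users and $D$ dropouts, with $N\ge D+2(K+T-1)+1$. Among error-free one-round protocols whose communication pattern is independent of the data, multiplying two Lagrange sharings into a third takes $\Theta(N(K+T+D))$ messages, and DLC attains this order. The converse holds over every finite field and for all evaluation points, and it does not use privacy. For Shamir sharing with $N=2T+1$, it gives $\Omega(N^2)$ messages. We also bound protocols with small error and protocols with several rounds. Finally, we construct a nested Lagrange code with $K,T=\Theta(N)$ that, given offline masks and no dropouts, multiplies in one round with $O(N^{1/L})$ symbols per user, for any fixed $L$.**

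***Index Terms*— Lagrange coded computing, degree reduction, secure multiplication, communication lower bounds.**

## I. Introduction

Lagrange coded computing [2] stores $K$ secrets in a polynomial of degree $K+T-1$ and gives one evaluation to each user. Multiplications raise the degree, so an iterative computation must repeatedly lower it. Lu, Basaran and Güler [1] introduced DLC for this step and built the neural network training framework CLOVER on it. In DLC, the users broadcast masked evaluations and then re-encode locally.

Without a broadcast medium, this takes a quadratic number of messages. Relaying through one user reduces the number to $O(N)$, but adds a round to every multiplication [3]. Can one have both a single round and few messages? For multiplication of Shamir sharings, Abspoel, Cramer, Escudero, Damgård and Xing [4] raised the question of subquadratic one-round protocols, possibly with preprocessing. A protocol that opens a masked value to everyone is clearly quadratic. However, a user only needs its own new share, and it might obtain that share without decoding anything.

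We prove that this freedom saves at most a constant factor in messages. Our lower bounds assume a communication pattern that is independent of the data, and allow arbitrary offline randomness and local computation. The contributions are as follows.

- Without errors or dropouts, lowering the degree by $r\ge 1$ in one round, to a value below $N/2$, takes $\Theta(N(r+K))$ links, where each user counts as linked to itself. Under the recovery threshold of [1], each DLC call in CLOVER has optimal cost $\Theta(N(K+T+D))$.
- The quadratic bound holds for every gate that is not affine over the prime field, when the input and output degrees are equal, linear in $N$, and below $N/2$. For multiplication in this regime, $O(N)$ messages force an error probability of at least $N^{-O(1)}$.
- If each user sends to and hears from at most $\kappa$ others per round, error-free multiplication with $2(K+T-1)<N$ and no dropouts takes $\log_{\kappa+1}(K+T)+O(1)$ rounds.
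- The obstruction depends on the code. Without dropouts, a nested Lagrange code multiplies in one round with $O(N^{1+1/L})$ symbols in total, for any fixed $L$.

## II. Related Work

DLC combines packed sharing [5] with the double sharings of Damgård and Nielsen [3]. Abspoel et al. [4] use regenerating codes to shorten the messages of a one-round opening, and obtain $o(N^2)$ ring elements per multiplication after amortization. Our bound concerns the number of messages, so it is consistent with theirs.

The lower bounds of [6], [7] for secure computation are linear in $N$ per gate. Quadratic bounds are known for fluid protocols [8], where a state must be handed privately to a new committee. Here the users keep their shares, and the bound follows from correctness alone. The protocols of [8], [9] save rounds at linear cost by working across circuit layers, rather than restoring a standard sharing after every round.

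The closest algebraic result is the Polishchuk–Spielman theorem [10]. In its product-expansion form [11], it can be used to derive the special case of our bound with a scalar linear protocol and $r=\Theta(N)$. Recent sparse interpolation theorems [12], [13] use specially chosen evaluation sets. We need arbitrary points, every value of $r$, and nonlinear maps.

Several ingredients are borrowed. We use the matroid partition theorem [14], in an argument related to the product Singleton bound [15]. Appendix A uses the Hankel matrices of classical Reed–Solomon decoding, and Appendix B uses the majority argument of low-degree testing [16]. Our construction combines iterated secret sharing with Spielman's idea of reducing degrees one direction at a time [17].

## III. Problem Formulation

### A. Notation and Preliminaries

Let $\mathbb F$ be a finite field with distinct elements $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_K$. Let $\mathcal P_M$ be the space of polynomials of degree at most $M$. Write
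$$\pi_{\mathcal J}(x)=\prod_{j\in\mathcal J}(x-\alpha_j),\qquad \pi_\beta(x)=\prod_{k\in[K]}(x-\beta_k).$$
The finite difference of a function $g$ is $\Delta_ug(x)=g(x+u)-g(x)$.

A *gate* is a function $g:\mathbb F^\ell\to\mathbb F$. It has *order $d\ge1$ with density $\theta>0$* if some $\Delta_{u_1}\cdots\Delta_{u_d}g$ is nonzero on a fraction $\theta$ of its domain.

The identity has order 1 with density 1. The product $x_1x_2$ has order 2 with density 1, as does the activation $x^2$ in odd characteristic. Every gate that is not affine over the prime field has order 2 with some positive density.

### B. Coded Evaluation of a Gate

Fix degrees $M<N$ and $K-1\le M'<N$. The input is a tuple $f\in\mathcal P_M^\ell$, and user $j$ holds $f(\alpha_j)$. A protocol *succeeds* if every user $i$ outputs $f'(\alpha_i)$ for a common $f'\in\mathcal P_{M'}$ satisfying
$$f'(\beta_k)=g(f(\beta_k))\qquad\text{for all }k\in[K].$$
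Degree reduction is the identity gate. A protocol acting on matrices is covered by looking at one output entry.

For a gate of order $d$, define the *degree saving*
$$r=\min\{dM,\,N-1\}-M'.\tag{1}$$
We assume $r\ge1$ throughout.

### C. Communication and Threat Model

The offline phase distributes arbitrary correlated randomness $\omega$, independent of $f$. In a one-round protocol, user $i$ hears from a set $\Gamma_i$, which includes $i$ by convention. These sets may depend on $\omega$ but not on $f$. A message is any function of the sender's input and randomness, and may have any length.

The *link cost* $w$ is the maximum over $\omega$ of $\sum_i|\Gamma_i|$. It equals the number of messages plus $N$. The *error* $\varepsilon$ is the failure probability for uniform $f$. An *error-free* protocol succeeds for all $f$ and $\omega$.

A protocol *tolerates $D$ dropouts* if the surviving users succeed whenever at most $D$ users are silent. A user observes only which of its own incoming messages are missing.

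Our converses require no privacy. Our constructions are *$T$-private* in the following sense. The view of any $T$ honest-but-curious users can be simulated from their input shares. Given that view and the inputs, the output is uniform among the valid sharings consistent with their output shares.

### D. Main Problem

How small can the link cost be, over all offline phases and all one-round protocols?

## IV. Local Maps Between Lagrange Codes

We first show that sparse multilinear maps cannot save much degree. For each $t\in[d]$, let $\xi_{t,1},\dots,\xi_{t,N}$ be distinct field elements. A $d$-linear map $B:\mathcal P_M^d\to\mathcal P_{M'}$ has an *expansion on $\mathcal I\subseteq[N]$ with support $\mathcal Z\subseteq\mathcal I\times[N]^d$* if, for every $i\in\mathcal I$,
$$B(h_1,\dots,h_d)(\alpha_i)=\sum_{z=(i,j_1,\dots,j_d)\in\mathcal Z}c_z\prod_{t=1}^d h_t(\xi_{t,j_t}),\qquad c_z\ne0.\tag{2}$$
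The support is *$(a,b)$-sparse* if, for every $t$, each $i$ occurs with at most $a$ values of $j_t$, and each value of $j_t$ occurs with at most $b$ values of $i$.

**Lemma 1:** Suppose that $\mathcal Z$ is nonempty and $(a,b)$-sparse, and let $n=|\mathcal I|$. If $M\ge d(a-1)$ and $n-2-M'\ge d(b-1)$, then
$$\frac{d\,(M-d(a-1))}{N-1}<\frac{M'+1+d(b-1)}{n-1}.\tag{3}$$

*Proof:* Identify $z\in\mathcal Z$ with the point $(y,x_1,\dots,x_d)=(\alpha_i,\xi_{1,j_1},\dots,\xi_{d,j_d})$. Let $\lambda_i=1/\pi_{\mathcal I\setminus\{i\}}(\alpha_i)$. Then $\sum_{i\in\mathcal I}\lambda_iP(\alpha_i)=0$ for all $P\in\mathcal P_{n-2}$. Applying (2) to monomials therefore gives
$$\sum_{z\in\mathcal Z}\lambda_{i(z)}c_zQ(z)=0\tag{4}$$
for every polynomial $Q$ with $\deg_yQ\le n-2-M'$ and $\deg_{x_t}Q\le M$ for all $t$. Assuming that (3) fails, we construct such a $Q$ that is nonzero at exactly one point of $\mathcal Z$.

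Put $m_0=n-2-M'-d(b-1)$ and $\rho_0=m_0/(n-1)$. For $t\in[d]$, put $m_t=M-d(a-1)$ and $\rho_t=m_t/(N-1)$. The failure of (3) means that $\sum_{t=0}^d\rho_t\ge1$. Define spaces of polynomials by the following degree bounds.

- In $\mathcal A_0$, the bound is $m_0$ for $y$ and $a-1$ for each $x_t$.
- In $\mathcal A_t$, $t\in[d]$, the bound is $m_t$ for $x_t$, $b-1$ for $y$, and $a-1$ for every other variable.

A *$t$-slice* consists of the points of $\mathcal Z$ with a given $t$-th coordinate, where $y$ is coordinate 0. We claim that $\mathcal A_t$ takes arbitrary values on any union of at most $m_t+1$ such slices.

It suffices to isolate one point $z$ of the union. First multiply linear factors in coordinate $t$ that vanish on the other slices. If $t\ge1$, use at most $b-1$ factors in $y$ to remove the other values of $i$ in the slice of $z$. Finally, use at most $a-1$ factors in each remaining variable to remove the other points with the same $i$ as $z$. This proves the claim.

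Fix $z^*\in\mathcal Z$. Let $\mathcal M_t$ be the linear matroid on $\mathcal Z\setminus\{z^*\}$ given by the evaluation functionals on $\mathcal A_t$, taken modulo evaluation at $z^*$. Consider $\mathcal S\subseteq\mathcal Z\setminus\{z^*\}$. Take the $t$-slice of $z^*$, together with up to $m_t$ other $t$-slices that contain the most points of $\mathcal S$. These slices contain at least $\min\{1,\rho_t\}|\mathcal S|$ points of $\mathcal S$, and by the claim those points are independent in $\mathcal M_t$. Hence
$$\sum_{t=0}^d\operatorname{rank}_{\mathcal M_t}(\mathcal S)\ge|\mathcal S|\qquad\text{for every }\mathcal S.$$

Under exactly this condition, the matroid partition theorem [14] splits the ground set into parts $\mathcal S_0,\dots,\mathcal S_d$, with $\mathcal S_t$ independent in $\mathcal M_t$. So there are $Q_t\in\mathcal A_t$ that vanish on $\mathcal S_t$ and satisfy $Q_t(z^*)=1$.

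The product $Q=\prod_tQ_t$ has $y$-degree at most $m_0+d(b-1)=n-2-M'$ and $x_t$-degree at most $m_t+d(a-1)=M$. On $\mathcal Z$, it is nonzero only at $z^*$. This contradicts (4). □

Finite differences of a nonlinear protocol will give additive maps, which need not be $\mathbb F$-linear. Call a map $B:(\mathcal P_M^\ell)^d\to\mathcal P_{M'}$ *local* if it is additive in each argument, and $B(h_1,\dots,h_d)(\alpha_i)=0$ whenever some $h_t$ vanishes on $\{\alpha_j:j\in\Gamma_i\}$.

**Lemma 2:** If a nonzero local map exists, then some nonzero $d$-linear map has an expansion (2) on $[N]$, for suitable points $\xi_{t,j}$, in which every $j_t$ belongs to $\Gamma_i$.

*Proof:* By additivity, we can restrict each argument to one of its $\ell$ entries and keep the map nonzero.

An additive map between $\mathbb F$-vector spaces is uniquely a sum of $\sigma$-semilinear maps, where $\sigma$ ranges over the automorphisms of $\mathbb F$. Decompose in every argument. The uniqueness also holds on the subspaces that define locality, so every component is local.

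Choose a nonzero component, with automorphisms $\sigma_1,\dots,\sigma_d$. Precompose its $t$-th argument with $\sigma_t^{-1}$, acting on coefficients. The resulting map is $d$-linear. Its value at $\alpha_i$ depends on $h_t$ only through the values $h_t(\sigma_t(\alpha_j))$ with $j\in\Gamma_i$. This gives (2) with $\xi_{t,j}=\sigma_t(\alpha_j)$. □

### A. Motivating Example

Sparse maps can lower degrees without decoding. Suppose that the points $\alpha_i$ form a union of cosets of a multiplicative subgroup of order $a$. Write $f(x)=\sum_{e<a}x^ef_e(x^a)$. User $i$ can compute $f_{a-1}(\alpha_i^a)$ from the $a$ evaluations in its own coset.

For $M=ka+a-2$ with $k\ge1$, the output has degree $M'=(k-1)a$, a saving of $2(a-1)$. Lemma 1 with $d=1$, $b=a$ and $n=N$ gives $M-M'\le2(a-1)$, so the lemma is sharp in this case.

## V. Private Protocols

### A. The Masking Step of DLC

Consider a linear code with a linear map from codewords to secrets. Call it $T$-private if, for any $T$ users and any secrets, some codeword with those secrets vanishes at those users. The Lagrange code of degree $K+T-1$ has this property.

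Let $\Lambda:\mathcal C\to\mathcal C'$ be a linear map that preserves secrets, with $\mathcal C'$ being $T$-private. The masking of [1], [3] evaluates it as follows.

*(Offline)* The users receive the entries of a uniform $\phi\in\mathcal C$, and of a uniform $\psi\in\mathcal C'$ with the same secrets.

*(Online)* On input $c\in\mathcal C$, user $j$ sends $c_j-\phi_j$ to each user whose coordinate of $\Lambda$ needs it. The output is $\Lambda(c-\phi)+\psi$.

The output has the secrets of $c$. The word $c-\phi$ is uniform and independent of $c$. Together with a coalition's inputs, it determines the coalition's entries of $\phi$. The coalition's entries of $\psi$ are independent of $(c,\phi)$. Given all of these, $\psi$ is uniform subject to its secrets and those entries. The protocol is therefore $T$-private.

DLC takes $\Lambda f=f\bmod\pi_\beta$, up to the choice of re-encoding. To tolerate $D$ dropouts, it is enough that $M+1+D$ users speak. This gives
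$$w\le N(M+2+D).\tag{5}$$

### B. Partial Degree Reduction

Let $M'=K+T-1$ and $r=M-M'$. Choose a set $\mathcal J$ of $r+K-1$ users. Write $f=p+\pi_{\mathcal J}\,q$ with $\deg p<|\mathcal J|$, and set
$$\Lambda f=(p\bmod\pi_\beta)+(\pi_{\mathcal J}\bmod\pi_\beta)\,q.$$
This map preserves the secrets, and its output has degree at most $K-1+M-|\mathcal J|=M'$.

A user outside $\mathcal J$ needs only its own evaluation and those of $\mathcal J$. The users in $\mathcal J$ hear from everyone. Without dropouts, this gives
$$w\le N+2N(r+K-1).\tag{6}$$

### C. Nested Lagrange Coding

Index $N=\nu^L$ users by $[\nu]^L$, where $\nu\ge2^{L+1}$. Put $k=\lfloor\nu/2^{L+1}\rfloor$ and $\mu=2k-1$, so that $2^L\mu<\nu$. This construction uses only the points $\alpha_1,\dots,\alpha_\nu,\beta_1,\dots,\beta_k$.

For a degree vector $\delta=(\delta_1,\dots,\delta_L)$ with $\mu\le\delta_e<\nu$, we define a code $\mathcal C(\delta)$ with $k^L$ secrets by recursion. For $L=0$, a symbol is its own secret. For $L\ge1$, an array $c$ is a codeword if both of the following hold.

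- Each subarray $c(i,\cdot)$ lies in $\mathcal C(\delta_2,\dots,\delta_L)$.
- The secret array of $c(i,\cdot)$ is $F(\alpha_i)$, for one array-valued polynomial $F$ of degree at most $\delta_1$.

The secrets of $c$ are $F(\beta_1),\dots,F(\beta_k)$.

Let $\Lambda_e$ act on every line in direction $e$ by interpolating, reducing modulo $\prod_{j\le k}(x-\beta_j)$, and evaluating again.

**Lemma 3:**

1. If all $2\delta_e<\nu$, the entrywise product of two words of $\mathcal C(\delta)$ lies in $\mathcal C(2\delta)$ and carries the products of their secrets.
2. $\Lambda_e$ preserves the secrets and maps $\mathcal C(\delta)$ into the code with $\delta_e$ replaced by $\mu$.
3. $\mathcal C(\delta)$ is $T$-private for every $T<(k+1)^L$.

*Proof:* We use induction on $L$. For 1), multiply the subarrays and the polynomials $F$.

For 2) with $e>1$, the secrets of the subarrays are unchanged. With $e=1$, the new subarrays are linear combinations of the old ones, and $F$ is replaced by its remainder.

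For 3), at most $k$ subarrays contain $(k+1)^{L-1}$ or more members of the coalition. Choose $F$ of degree at most $2k-1$ that has the required secrets and vanishes at the points of those subarrays. Set those subarrays to zero, and fill the others by induction. □

## VI. Theoretical Analysis

**Theorem 1 (One-Round Converse):** Let $2M'<N$, and let $g$ have order $d$ with density $\theta$. Every one-round protocol with error $\varepsilon$ satisfies
$$w\ \ge\ N\min\left\{\frac{r}{50d^2},\ \frac{\log\big(\theta/(3\varepsilon)\big)}{41\,d\log(2N)}\right\},\tag{7}$$
where the second term is infinite for $\varepsilon=0$. For degree reduction, $r$ may be replaced by $\max\{r,K\}$.

The proof is given in Appendices A and B. We fix the inputs of the few users that send many messages, and show that no nonzero local map remains. We then show that the high-order differences of the protocol vanish, and descend to order $d$.

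**Theorem 2 (Rounds and Per-User Load):** Consider an error-free $R$-round protocol for a gate of order $d$, with a communication pattern independent of $f$. Suppose that in each round every user sends to at most $\kappa$ others and hears from at most $\kappa$ others. Then
$$(\kappa+1)^R\ \ge\ 1+\frac{r}{d(d+1)}.\tag{8}$$

*Proof:* Fix $\omega$, let $\Phi(f)$ be the output polynomial, and put $a=(\kappa+1)^R$. Let $\Gamma_i$ be the set of users whose input can reach user $i$. Each $\Gamma_i$ has size at most $a$, and each user belongs to at most $a$ of these sets.

In characteristic $p$, we have $\Delta_v^p=0$. Every $\Delta_v$ is a polynomial, without constant term, in the differences along an $\mathbb F_p$-basis. So all differences of sufficiently high order vanish.

Let $e$ be the largest order for which some difference of $\Phi$ is not identically zero. Then $e\ge d$, because $\Phi(f)(\beta_1)=g(f(\beta_1))$. The $e$-fold differences are constant in $f$. As a function of the directions, they are therefore additive, and they form a nonzero local map. Fix $e-d$ directions so that this map stays nonzero.

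Lemma 2 now gives an expansion on $[N]$ with nonempty $(a,a)$-sparse support. Suppose that $r>d(d+1)(a-1)$. By (1), the hypotheses of Lemma 1 hold with $n=N$. It gives $dM-M'\le d(d+1)(a-1)$, a contradiction. □

**Remark 1:** For multiplication with $M=M'=K+T-1<N/2$, the bound (8) reads $(\kappa+1)^R\ge1+M/6$. Conversely, each user can collect $2M+1$ masked evaluations in $\lceil\log_{\kappa+1}(2M+1)\rceil$ rounds. It does so by extending its cyclic window of known evaluations by a factor $\kappa+1$ in each round. The two bounds differ by at most $\lceil\log_{\kappa+1}12\rceil$ rounds.

**Theorem 3 (Dropouts):** Let $2M'<N$. An error-free one-round protocol for a gate of order $d$ that tolerates $D\le N$ dropouts has $w\ge ND/256$.

*Proof:* Fix $\omega$ and put $D_0=\min\{D,N/8\}\ge D/8$. Suppose that $w<ND_0/32$. Since $w\ge N$, this forces $N>256$.

Let $\mathcal D$ be the set of users that belong to more than $N/4$ of the sets $\Gamma_i$. Then $|\mathcal D|<D_0/8$. Let $\mathcal I$ be the set of users $i\notin\mathcal D$ with $|\Gamma_i|\le D_0/2$. Then $|\mathcal I|>N-N/16-N/64>0.9N$.

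Fix $f$ and $i\in\mathcal I$. Start with $\mathcal D$ silent, and silence the remaining members of $\Gamma_i\setminus\{i\}$ one at a time. At most $D_0$ users are ever silent. Each step leaves the views of at least $5N/8>M'$ survivors unchanged, so it leaves the output polynomial unchanged. At the end, user $i$ hears nothing. Hence its output when only $\mathcal D$ is silent depends on $f(\alpha_i)$ alone.

The users in $\mathcal I$ thus evaluate the gate without communication. If $|\mathcal I|>M$, this contradicts Theorem 2 for these users with $\kappa=0$, since $\min\{dM,|\mathcal I|-1\}>M'$. If $|\mathcal I|\le M$, their inputs are independent of $f(\beta_1)$. Yet their outputs determine $g(f(\beta_1))$, which is impossible because $g$ is not constant. □

**Corollary 1 (Optimal Link Cost):** Let $M'=K+T-1$ with $T\ge1$. The least link cost of an error-free one-round protocol, with or without $T$-privacy, is as follows. All implied constants are absolute.

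| Task | Conditions | Link cost |
|---|---|---|
| Degree reduction | $M'<M<N$, $\ 2M'<N$, $\ D=0$ | $\Theta(N(M-M'+K))$ |
| Degree reduction | $M\ge2M'$, $\ N\ge D+M+1$ | $\Theta(N(M+D))$ |
| Multiplication | $M=M'$, $\ N\ge D+2M'+1$ | $\Theta(N(K+T+D))$ |

*Proof:* The lower bounds follow from Theorems 1 and 3. The upper bounds are (6), (5), and (5) after a local multiplication, respectively. □

The second row covers every DLC call in CLOVER, where $M\in\{2M',3M'\}$. For Shamir sharing with $N=2T+1$, Theorem 1 shows that error-free multiplication needs at least $NT/200-N$ messages.

**Theorem 4 (Nested Codes):** Let $N=\nu^L$ with $\nu\ge2^{L+1}$ and $|\mathbb F|\ge2\nu$, and put $K=T=\lfloor\nu/2^{L+1}\rfloor^L$. There is a linear $T$-private sharing of $K$ secrets with $L$ symbols per user that has the following property. Given offline masks and no dropouts, two sharings can be multiplied $T$-privately into a sharing of the same kind in one round. Each user sends and receives at most $L(\nu-1)$ symbols.

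*Proof:* For $\tau\in\mathbb Z_L$, define $\delta^{(\tau)}_e=2^{(\tau-e)\bmod L}\mu$. A sharing consists of $L$ independent uniform words with the same secrets, one from each $\mathcal C(\delta^{(\tau)})$. It is $T$-private by Lemma 3.

For each $\tau$, the users multiply their two words locally and obtain a word of $\mathcal C(2\delta^{(\tau)})$. The vector $2\delta^{(\tau)}$ agrees with $\delta^{(\tau+1)}$ except in the direction $e\equiv\tau+1$, where it equals $2^L\mu$ instead of $\mu$. By Lemma 3, $\Lambda_e$ maps the product into $\mathcal C(\delta^{(\tau+1)})$ and preserves its secrets.

The users evaluate these $L$ maps in parallel by Section V-A, with independent masks. Each map involves communication only along the lines of one direction. □

## VII. Discussion

Corollary 1 shows that the linear online cost of a one-round DLC call relies on the broadcast medium. Without that medium, and with $K+T=\Theta(N)$, a subquadratic number of messages requires a second round or a different representation of the data. Theorem 4 gives such a representation. For the same $K$ and $T$, Theorem 2 forces some user of a univariate Lagrange code to have at least $(K+T-1)/6$ contacts.

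The converses have three limits. They concern the evaluation of a gate into a Lagrange sharing, rather than every protocol for a whole training task. They count messages, so they bound the bits needed for one gate but not the amortized volume of a long batch. Finally, (7) gives the full bound when $\varepsilon\le\theta(2N)^{-r}/3$, but it is trivial for constant error.

## VIII. Conclusion and Future Directions

We determined the link cost of error-free one-round degree reduction and multiplication, up to constant factors, in the regimes of Corollary 1. In particular, DLC with $M+1+D$ speakers is order-optimal for the reductions used in CLOVER. It remains open whether constant error permits fewer messages, and whether nested codes can tolerate a constant fraction of dropouts at the same per-user load.

## Appendix A: Sparse Networks Have No Local Maps

Fix $\omega$ and put $s=w/N\ge1$. Assume that $2M'<N$ and $s\le r/(50d^2)$. By (1),
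$$ds\le M/50,\qquad d^2s<N/50,\qquad M'<dM.\tag{9}$$
Let $\mathcal H$ be the set of users that belong to more than $N/8$ of the sets $\Gamma_i$. Then $|\mathcal H|\le8s$, so $M_0:=M-|\mathcal H|\ge0.84M$. From now on, remove $\mathcal H$ from every $\Gamma_i$.

**Lemma 4:** Every local map $(\mathcal P_{M_0}^\ell)^d\to\mathcal P_{M'}$ is zero.

*Proof:* Otherwise, take the nonzero $d$-linear map $B$ from Lemma 2. Let $\mathcal I=\{i:|\Gamma_i|\le M_0/2\}$ and $n=|\mathcal I|$. Then $N-n\le2w/M_0\le2.4sN/M$. By (9),
$$n\ge0.95N,\qquad \frac{n-1}{N-1}\ge1-\frac{3s}{M}.\tag{10}$$
Let $\mathcal Z$ be the support of the expansion restricted to $\mathcal I$. It is nonempty because $n>M'$. We show that it is $(a,b)$-sparse for $a=\lfloor3s\rfloor$ and $b=\lfloor9ds\rfloor$.

Fix $t$ and write $\xi_j=\xi_{t,j}$. In the other arguments of $B$, substitute polynomials with independent indeterminate coefficients. Over the resulting field $\mathbb F'$, this gives a linear map $U$ with
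$$U(h)(\alpha_i)=\sum_{j\in\Gamma_i}c_{ij}h(\xi_j),\qquad i\in\mathcal I.$$
For each $i\in\mathcal I$, the values of the substituted polynomials at the points indexed by $\Gamma_i$ are algebraically independent. Hence $c_{ij}\ne0$ exactly when $(i,j)$ occurs as $(i,j_t)$ in $\mathcal Z$. Let $w_i$ be the number of such $j$.

*The bound $a$.* Put $m=\lfloor M_0/2\rfloor$, and form the Hankel matrix
$$A(y)=\big(U(x^{e+e'})(y)\big)_{0\le e,e'\le m}.$$
For $i\in\mathcal I$, we have $A(\alpha_i)=V^{\mathsf T}\operatorname{diag}(c_{ij})V$, where $j$ ranges over the nonzero coefficients and $V=(\xi_j^e)$ has full row rank. Thus $A(\alpha_i)$ has rank $w_i$. Its kernel consists of the polynomials in $\mathcal P_m$ that vanish at these $\xi_j$.

Let $a_0$ be the rank of $A(y)$ over $\mathbb F'(y)$. A nonzero $a_0\times a_0$ minor has degree at most $a_0M'$, and it vanishes to order at least $a_0-w_i$ at each $\alpha_i$ with $i\in\mathcal I$. Therefore $a_0n-w\le a_0M'$, and
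$$w_i\le a_0\le\frac{w}{n-M'}\le3s.$$

*The bound $b$.* We seek a nonzero kernel vector of $A(y)$ whose entries have degree at most $b$. There are $(m+1)(b+1)$ unknowns. Using $a_0$ rows that span the row space, there are at most $a_0(M'+b+1)$ equations. A solution exists, because (9) gives
$$(m+1-a_0)(b+1)>0.36M\cdot9ds>a_0M'.$$
The solution is a nonzero polynomial $E(x,y)$ with $\deg_yE\le b$ that vanishes at $(\xi_j,\alpha_i)$ whenever $c_{ij}\ne0$. Among all such polynomials, choose $E$ with the least $x$-degree.

Suppose that $E=(x-\xi_j)E_1$ for some $j$. Then $E_1$ vanishes at all the required points except possibly those with this $j$. The polynomial $y\mapsto U(E_1(\cdot,y))(y)$ has degree at most $M'+b\le0.68N$. Its value at $\alpha_i$, for $i\in\mathcal I$, is $c_{ij}E_1(\xi_j,\alpha_i)$. Since $c_{ij}\ne0$ for at most $N/8$ indices $i$, this polynomial has at least $n-N/8>0.8N$ zeros, and so it is zero. Hence $E_1$ vanishes at all the required points, contradicting minimality.

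Thus $E(\xi_j,y)$ is a nonzero polynomial for every $j$. Each $j$ therefore occurs with at most $b$ indices $i$.

*Conclusion.* By (9) and (10), the hypotheses of Lemma 1 hold with $M_0$ in place of $M$. It gives
$$dM-14d^2s\ \le\ (dM-8ds-3d^2s)\Big(1-\frac{3s}{M}\Big)\ <\ M'+9d^2s.$$
Hence $r<23d^2s$, a contradiction. □

## Appendix B: Proof of Theorem 1

Suppose that (7) fails. With $s=w/N$ and $m=\lfloor41ds\rfloor$, we then have
$$s<\frac{r}{50d^2},\qquad \eta:=(2N)^m\varepsilon<\frac\theta3.$$
Fix $\omega$ with conditional error at most $\varepsilon$, and adopt $\mathcal H$, $M_0$ and $\Gamma_i$ from Appendix A. By averaging, some coset $\{f_0+\pi_{\mathcal H}h:h\in\mathcal P_{M_0}^\ell\}$ has error at most $\varepsilon$.

Call $h$ *good* if the protocol succeeds on $f=f_0+\pi_{\mathcal H}h$, and in that case let $\Phi(h)$ be the output polynomial. For any other $h$, let $\Phi(h)$ be any member of $\mathcal P_{M'}$ with the correct secrets. The map $\Phi$ has the following property.

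$(*)$ If two good inputs agree at $\alpha_j$ for all $j\in\Gamma_i$, then their images agree at $\alpha_i$.

All probabilities below are over uniform $h$.

**Step 1: every $m$-fold difference of $\Phi$ is zero with probability at least $1-\eta$.**

Put $\gamma=\lfloor M_0/(16s)\rfloor$. By (9), $M/(40s)\le\gamma\le N/16$. Given a set of at most $M'$ *used* users, call $\mathcal G$ a *group* if it consists of $\gamma$ unused users, each with $|\Gamma_i|\le8s$. The set $\Gamma(\mathcal G)=\bigcup_{i\in\mathcal G}\Gamma_i$ then has size at most $M_0/2$.

For every $j$, some group has $j\notin\Gamma(\mathcal G)$, because at least $N-M'-N/8-N/8>N/4$ users are eligible for it.

Let $\mathcal V_{\mathcal G}\subseteq\mathcal P_{M_0}$ be the subspace vanishing at the points of $\Gamma(\mathcal G)$. These subspaces span $\mathcal P_{M_0}$. Indeed, a functional that annihilates all of them is, for each group, a combination of evaluations on $\Gamma(\mathcal G)$. Any two such representations involve at most $M_0$ points together, so they coincide. Their support lies in $\bigcap_{\mathcal G}\Gamma(\mathcal G)=\emptyset$, and the functional is zero.

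Since $\dim\mathcal P_{M_0}\le N$, every direction $v\in\mathcal P_{M_0}^\ell$ is a sum of at most $N$ vectors, each in some $\mathcal V_{\mathcal G}^\ell$. By telescoping, $\Delta_v$ is a sum of translates of the differences along these vectors.

Let $m_1=\lceil(M'+1)/\gamma\rceil$. By (9), $m_1\le40ds+1$, so $m_1\le m$. Expand the first $m_1$ directions in turn, and within each term mark the chosen group as used. At most $(m_1-1)\gamma\le M'$ users are used before any choice. We obtain at most $N^m$ terms. Each is a translated $m$-fold difference whose first $m_1$ directions belong to disjoint groups.

A term involves $2^m$ inputs. If they are all good, then by $(*)$ the term vanishes at $\alpha_i$ for every user $i$ in its groups. It has at least $m_1\gamma>M'$ zeros, so it is the zero polynomial. A union bound over the at most $(2N)^m$ uniformly distributed inputs completes the step.

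**Step 2: the same holds for every $d$-fold difference.**

Suppose that the statement holds for order $e+1$, where $d\le e<m$. Let $\Psi=\Delta_{v_1}\cdots\Delta_{v_e}\Phi$. For each $v$, we have $\Pr[\Psi(h+v)=\Psi(h)]\ge1-\eta$. Averaging over $v$ shows that $\Psi$ takes some value $B(v_1,\dots,v_e)$ with probability at least $1-\eta$.

The map $B$ is additive in each argument. This follows from the identity
$$\Delta_{v+v'}F(h)=\Delta_vF(h+v')+\Delta_{v'}F(h)$$
and a union bound, since $3\eta<1$.

Suppose that some $v_t$ vanishes at the points of $\Gamma_i$. By $(*)$, $\Psi(h)(\alpha_i)=0$ with probability at least $1-2^e\varepsilon\ge1-\eta$. Hence $B(v_1,\dots,v_e)(\alpha_i)=0$, and $B$ is local.

After any $e-d$ arguments are fixed, Lemma 4 applies. Thus $B=0$, which is the statement for order $e$. Descending to $e=d$ completes the step.

**Step 3: the gate.**

Let $u_1,\dots,u_d$ witness the order of $g$, and take the constant polynomials $v_t=u_t/\pi_{\mathcal H}(\beta_1)$. Then
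$$(\Delta_{v_1}\cdots\Delta_{v_d}\Phi)(h)(\beta_1)=(\Delta_{u_1}\cdots\Delta_{u_d}g)(f(\beta_1)).$$
Since $f(\beta_1)$ is uniform, the right side is nonzero with probability $\theta>\eta$. This contradicts Step 2 and proves (7).

**Step 4: the bound with $K$.**

Consider degree reduction with $K>r$, and suppose that (7) fails with $K$ in place of $r$. Define
$$\widetilde\Phi(h)=\frac{f-\Phi(h)}{\pi_\beta}\in\mathcal P_{M-K}.$$
This map also satisfies $(*)$, because user $i$ knows $f(\alpha_i)$. Its degree saving is $K$, and $2(M-K)<2M'<N$. Steps 1 and 2 therefore apply to it with $d=1$ and output degree $M-K$.

However, $\deg\Phi(h)<M$. So the coefficient of $x^{M-K}$ in $\widetilde\Phi(h)$ equals the coefficient of $x^M$ in $f$. The difference of $\widetilde\Phi$ in the direction $x^{M_0}$ is therefore never zero, which contradicts Step 2. □
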